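\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bfalpha}{\bm{\alpha}}
\newcommand{\bfc}{\bm{c}}
\newcommand{\bft}{\bm{t}}
\newcommand{\bfu}{\bm{u}}
\newcommand{\bfv}{\bm{v}}
\newcommand{\bfw}{\bm{w}}
\newcommand{\bfx}{\bm{x}}
\newcommand{\bfy}{\bm{y}}
\newcommand{\bfz}{\bm{z}}
\newcommand{\bfX}{\bm{X}}
\newcommand{\bfzero}{\bm{0}}

\begin{document}

\title{\bf Geometric Expectiles by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A short proof is given of the theorem of Herrmann, Hofert and Mailhot that the
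geometric expectile loss is strictly convex and that every square-integrable
random vector has exactly one geometric expectile at each level.
The loss is the square of the geometric quantile loss plus a positive definite
quadratic form, and the theorem follows from this identity without derivatives
or case distinctions.
The parallelogram inequality on which the original proof rests becomes a
corollary.
\end{abstract}

\section{Introduction}
A risk measure that is the unique minimizer of an expected loss can be estimated
from data, and its forecasts can be ranked, by means of that same loss, see
\cite{Gneiting2011}.
For a single risk, the standard examples are quantiles and the expectiles of
\cite{NeweyPowell1987}.
For several dependent risks, \cite{HHM2018} proposed geometric expectiles,
modelled on the geometric quantiles of \cite{Chaudhuri1996}.
Their central result is that the underlying loss is strictly convex (their
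Theorem~4.3) and that geometric expectiles consequently exist and are unique
under a second moment condition (their Theorem~4.8).

The difficulty lies in the convexity, since the loss is a product of two convex
functions and such products need not be convex.
\cite{HHM2018} reduce it, through midpoint convexity, to a parallelogram
inequality (their Theorem~4.2, for a step of which they credit Connor Jackman).
They prove this inequality by squaring, rescaling, passing to polar coordinates
and factoring a trigonometric polynomial.
Existence then comes from a separate coercivity argument.
\citet[Appendix~D.1]{FrongilloKash2021} build on that convexity proof to show
that the loss is strongly convex.

Second derivatives offer another route.
It is taken by \cite{KonenPaindaveine2022}, who study existence and uniqueness
for the much larger class of spatial $\rho$-quantiles.
It is also the usual one in Finsler geometry, where the square root of the loss
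appears, up to a constant, as the square-root metric, see \cite{Yang2013}, and
falls under the criterion for $(\alpha,\beta)$-norms in
\citet[Section~1.1]{ChernShen2005}.
On this route one computes a Hessian matrix, proves it positive definite, and
deals separately with the origin, where the Hessian in general does not exist.

The aim of this note is to replace these computations by the identity
\begin{align}\label{eq_square}
  2a(a+b)=(a+b)^2+(a^2-b^2),
\end{align}
applied with a norm for $a$ and a linear form for $b$.
We are not aware of an earlier use of \eqref{eq_square} for this loss.
The remaining ingredients are classical.
The square of a non-negative convex function is convex, and a minimizer is found
as in the usual proof of the projection theorem in Hilbert space, see, e.g.,
\citet[Theorem~4.10]{Rudin1987}.
Both steps are written out below, so no result of the works cited is used in the
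proofs.

Section~\ref{sec_uni} shows the idea in one dimension, and
Section~\ref{sec_multi} fixes the multivariate notation.
The complete proof consists of Theorems~\ref{thm_convex} and~\ref{thm_main} in
Section~\ref{sec_prop}.
Section~\ref{sec_ill} illustrates the method by recovering the earlier
inequalities, and Section~\ref{sec_concl} contains closing remarks.

\section{Univariate Quantiles and Expectiles}\label{sec_uni}
At level $\alpha\in(0,1)$, quantiles and expectiles belong to the loss functions
\begin{align*}
  \rho_\alpha(t)=\tfrac12\bigl(|t|+(2\alpha-1)t\bigr)
  \quad\text{and}\quad
  \lambda_\alpha(t)=|t|\,\rho_\alpha(t),\qquad t\in\R,
\end{align*}
respectively.
Squaring $\rho_\alpha$ gives $t^2$ the weights $\alpha^2$ and $(1-\alpha)^2$ on
the two half-lines, whereas $\lambda_\alpha$ has the weights $\alpha$ and
$1-\alpha$.
The shortfall is $\alpha(1-\alpha)$ on both sides, so that
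\begin{align*}
  \lambda_\alpha(t)=\rho_\alpha(t)^2+\alpha(1-\alpha)t^2 .
\end{align*}
The squared quantile loss thus carries all of the asymmetry, and what is left is
an ordinary quadratic.
We will see that the same happens in every dimension.

\section{Multivariate Geometric Risk Measures}\label{sec_multi}
Let $d\geq1$, write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean
inner product and norm on $\R^d$, and let $B$ and $\overline B$ be the open and
the closed unit ball.
For an index $\bfu\in\overline B$, the geometric quantile loss of
\cite{Chaudhuri1996} and the geometric expectile loss, both normalized as in
\cite{HHM2018}, are
\begin{align*}
  \Phi_{\bfu}(\bft)=\tfrac12\bigl(\norm{\bft}+\ip{\bfu}{\bft}\bigr)
  \quad\text{and}\quad
  \Lambda_{\bfu}(\bft)=\tfrac12\norm{\bft}\bigl(\norm{\bft}+\ip{\bfu}{\bft}\bigr),
  \qquad \bft\in\R^d.
\end{align*}
The Cauchy--Schwarz inequality gives
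\begin{align}\label{eq_bounds}
  \Phi_{\bfu}(\bft)\geq0
  \quad\text{and}\quad
  0\leq\Lambda_{\bfu}(\bft)\leq\norm{\bft}^2 .
\end{align}
A \emph{geometric expectile} $e_{\bfalpha}(\bfX)$ of a random vector
$\bfX=(X_1,\ldots,X_d)$ at level $\bfalpha\in B$ is a minimizer of
\begin{align*}
  \phi(\bfc)=\E[\Lambda_{\bfalpha}(\bfX-\bfc)],\qquad \bfc\in\R^d.
\end{align*}
As in \cite{HHM2018}, the only assumption on $\bfX$ is
\begin{itemize}
  \item[(C)] $\E[X_j^2]<\infty$ for $j=1,\ldots,d$, that is,
  $\E[\norm{\bfX}^2]<\infty$.
\end{itemize}

\section{Properties of Geometric Expectiles}\label{sec_prop}
We first prove one inequality for the loss.
Its expectation then yields existence and uniqueness together.

\subsection{Properties of $\Lambda_{\bfu}$}
\begin{Theorem}[Strict convexity of $\Lambda_{\bfu}$]\label{thm_convex}
Let $\bfu\in\overline B$, $\bfx,\bfy\in\R^d$, $\theta\in[0,1]$ and
$\bfz=\theta\bfx+(1-\theta)\bfy$. Then
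\begin{align}\label{eq_convex}
  \Lambda_{\bfu}(\bfz)\leq
  \theta\Lambda_{\bfu}(\bfx)+(1-\theta)\Lambda_{\bfu}(\bfy)
  -\theta(1-\theta)\,\frac{1-\norm{\bfu}^2}{4}\,\norm{\bfx-\bfy}^2 .
\end{align}
In particular, $\Lambda_{\bfu}$ is convex for $\bfu\in\overline B$ and strictly
convex for $\bfu\in B$.
\end{Theorem}
\begin{proof}
Identity \eqref{eq_square} with $a=\frac12\norm{\bft}$ and
$b=\frac12\ip{\bfu}{\bft}$ reads
\begin{align}\label{eq_decomposition}
  \Lambda_{\bfu}(\bft)=\Phi_{\bfu}(\bft)^2+Q(\bft),
  \quad\text{where}\quad
  Q(\bft)=\tfrac14\bigl(\norm{\bft}^2-\ip{\bfu}{\bft}^2\bigr).
\end{align}
The function $\Phi_{\bfu}$ is convex by the triangle inequality and non-negative
by \eqref{eq_bounds}, so
\begin{align*}
  \Phi_{\bfu}(\bfz)^2
  \leq\bigl(\theta\Phi_{\bfu}(\bfx)+(1-\theta)\Phi_{\bfu}(\bfy)\bigr)^2
  \leq\theta\Phi_{\bfu}(\bfx)^2+(1-\theta)\Phi_{\bfu}(\bfy)^2 .
\end{align*}
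Like every quadratic form, $Q$ satisfies
\begin{align*}
  Q(\bfz)=\theta Q(\bfx)+(1-\theta)Q(\bfy)-\theta(1-\theta)Q(\bfx-\bfy).
\end{align*}
Adding the last two displays gives \eqref{eq_convex}, because
$Q(\bft)\geq\frac14(1-\norm{\bfu}^2)\norm{\bft}^2$ by the Cauchy--Schwarz
inequality.
\end{proof}

\subsection{Properties of $e_{\bfalpha}$}
The last term in \eqref{eq_convex} depends only on $\bfx-\bfy$.
It is therefore deterministic when $\bfx$ and $\bfy$ are two shifts of the same
random vector.

\begin{Theorem}[Existence and uniqueness of $e_{\bfalpha}$]\label{thm_main}
Let $\bfX$ satisfy (C) and let $\bfalpha\in B$.
Then $\phi$ is finite and strictly convex on $\R^d$, and it has exactly one
minimizer.
\end{Theorem}
\begin{proof}
By \eqref{eq_bounds} and (C) we have
$0\leq\phi(\bfc)\leq\E[\norm{\bfX-\bfc}^2]<\infty$, so $m=\inf\phi$ is finite.
Put $\bfu=\bfalpha$, $\bfx=\bfX-\bfc$ and $\bfy=\bfX-\bfc'$ in \eqref{eq_convex}
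and take expectations.
This shows that $\phi$ is strictly convex.
With $\theta=\frac12$ and $\phi(\frac12(\bfc+\bfc'))\geq m$ it also gives
\begin{align}\label{eq_cauchy}
  \frac{1-\norm{\bfalpha}^2}{8}\,\norm{\bfc-\bfc'}^2
  \leq\phi(\bfc)+\phi(\bfc')-2m
  \qquad\text{for all }\bfc,\bfc'\in\R^d .
\end{align}
Choose $(\bfc_n)_{n=1}^\infty$ with $\phi(\bfc_n)\to m$.
By \eqref{eq_cauchy} this is a Cauchy sequence, and so it has a limit $\bfc^*$.
As $\Lambda_{\bfalpha}$ is continuous and non-negative, Fatou's lemma yields
$\phi(\bfc^*)\leq\liminf_{n\to\infty}\phi(\bfc_n)=m$.
Hence $\bfc^*$ is a minimizer, and by \eqref{eq_cauchy} any two minimizers
coincide.
\end{proof}

\section{Illustration}\label{sec_ill}
The proof of the main result is now complete.
This section shows that the sharp inequalities of the earlier approach are not
lost along the shorter path.

\subsection{The Parallelogram Inequality}
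Theorem~4.2 of \cite{HHM2018}, including its equality case, follows by applying
Theorem~\ref{thm_convex} to two opposite indices.

\begin{Corollary}[Parallelogram inequality]\label{cor_parallelogram}
For $\bfu\in\overline B$ and $\bfx,\bfy\in\R^d$,
\begin{align*}
  \bigl|\,2\norm{\bfx}\ip{\bfu}{\bfx}+2\norm{\bfy}\ip{\bfu}{\bfy}
  -\norm{\bfx+\bfy}\ip{\bfu}{\bfx+\bfy}\,\bigr|\leq\norm{\bfx-\bfy}^2 .
\end{align*}
If $\bfu\in B$, the two sides agree exactly when $\bfx=\bfy$.
\end{Corollary}
\begin{proof}
Let $f$ be the expression inside the absolute value.
The definition of $\Lambda_{\pm\bfu}$ and the parallelogram identity give
\begin{align*}
  \norm{\bfx-\bfy}^2\pm f
  =4\Lambda_{\pm\bfu}(\bfx)+4\Lambda_{\pm\bfu}(\bfy)
  -8\Lambda_{\pm\bfu}\bigl(\tfrac12(\bfx+\bfy)\bigr).
\end{align*}
By Theorem~\ref{thm_convex} the right-hand side is non-negative, and positive if
$\bfu\in B$ and $\bfx\neq\bfy$.
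For $\bfx=\bfy$ it vanishes.
\end{proof}

\subsection{Sharp Constants and Extreme Indices}
Since Theorem~\ref{thm_convex} covers indices of norm one, it also gives the
strong convexity noted by \cite{FrongilloKash2021} with the best constant,
together with a matching upper bound.

\begin{Corollary}[Strong convexity of $\Lambda_{\bfu}$]\label{cor_strong}
Let $\bfu\in\overline B$ and $s=\norm{\bfu}$. Then the functions
\begin{align*}
  \bft\mapsto\Lambda_{\bfu}(\bft)-\frac{1-s}{2}\norm{\bft}^2
  \quad\text{and}\quad
  \bft\mapsto\frac{1+s}{2}\norm{\bft}^2-\Lambda_{\bfu}(\bft)
\end{align*}
are convex, and neither constant can be improved.
\end{Corollary}
\begin{proof}
Write $\bfu=s\bfv$ with $\norm{\bfv}=1$.
The two functions equal $s\Lambda_{\bfv}$ and $s\Lambda_{-\bfv}$, which are
convex by Theorem~\ref{thm_convex}.
The constants are optimal because
$\Lambda_{\bfu}(\pm r\bfv)=\frac12(1\pm s)r^2$ for $r\geq0$.
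\end{proof}

For comparison, the route through second derivatives has to estimate the matrix
\begin{align*}
  \nabla^2\Lambda_{\bfu}(\bft)
  =I+\tfrac12\bigl(\bfu\bfw^\top+\bfw\bfu^\top\bigr)
  +\tfrac12\ip{\bfu}{\bfw}\bigl(I-\bfw\bfw^\top\bigr),
  \qquad \bfw=\bft/\norm{\bft},\quad\bft\neq\bfzero .
\end{align*}
Corollary~\ref{cor_strong} places its eigenvalues in $[1-s,1+s]$ without using
this formula.

Finally, strict convexity and uniqueness do not extend to indices of norm one.
If $\norm{\bfalpha}=1$, then $\Lambda_{\bfalpha}(-r\bfalpha)=0$ for all
$r\geq0$, so for $\bfX=\bfzero$ each of the points $r\bfalpha$ minimizes $\phi$.

\section{Conclusion}\label{sec_concl}
The decomposition \eqref{eq_decomposition} explains why geometric expectiles are
well defined.
Their loss inherits convexity from the geometric quantile loss, and it gains
strict convexity from a quadratic form that is positive definite precisely when
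the index lies in the open unit ball.

The argument uses neither coordinates nor compactness.
Theorems~\ref{thm_convex} and~\ref{thm_main} and both corollaries therefore hold,
with the same proofs, when $\R^d$ is replaced by a non-zero separable real
Hilbert space and (C) is read as $\E[\lVert\bfX\rVert^2]<\infty$.
In particular, geometric expectiles of square-integrable random curves in
$L^2[0,1]$ exist and are unique.

\end{document}
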